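# Half-Spaces Suffice: A Short Proof of the Curse of Dimensionality for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu et al. (2021) bounded the $l_2$ radius that randomized smoothing can certify with any continuous, origin-symmetric noise distribution. Their proof builds a classifier from a hyperspherical sector whose axis and angle are fitted to the noise. We prove the same theorem, with the same constant and strict inequality, by averaging the mass of a half-space over its normal direction. The proof takes a few lines and uses Fubini's theorem and the intermediate value theorem. The same computation gives their data-dependent bound and their $l_p$ bounds. Averaging over sign vectors instead extends the distribution-based $l_p$ bound beyond spherically symmetric noise, with constant $5.4$ in place of $5$.

## 1 INTRODUCTION

A small change to an input can alter a classifier's prediction. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) guards against this by taking a vote over noisy copies of the input $x$. The share $g(x)$ of the winning class is then converted into a radius $r_g(x)$ within which the winner cannot change.

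In high dimension this guarantee is expensive. Wu et al. (2021) showed that, for every continuous and origin-symmetric noise distribution on $\mathbb R^d$, the radius is at most a quantile of the noise norm times a factor of order $1/\sqrt d$.

There is a direct reason for this. A noise vector of length at most $R$ typically has a component of order at most $R/\sqrt d$ in a random direction. Hence some half-space, whose boundary is about that close to $x$, collects as many votes as the base classifier. On the boundary of the half-space the vote is tied. This paper makes that reasoning exact. Our contributions are:

- We give a short, self-contained proof of Theorem 1 of Wu et al. (2021) that needs no sector construction (Sec. 4).
- We recover their three corollaries from the same argument, for every $d\ge2$, and extend the distribution-based $l_p$ bound to all continuous origin-symmetric noise (Secs. 4–6).

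**Result Summary.** Let $z$ be the noise and $\Psi(R)=\mathbb P(\|z\|_2<R)$. Let $U$ be an independent uniform unit vector, and $\Phi_d$ the distribution function of its first coordinate. For $0<s<1$ and $\Psi(R)>0$,

$$\mathbb P(U^\top z\le Rs)=\mathbb E\,\Phi_d\big(Rs/\|z\|_2\big)>\Psi(R)\,\Phi_d(s).$$

If $s$ makes the right side equal to $g(x)$, a half-space shows that $r_g(x)<Rs$. This is exactly the bound of Wu et al.

## 2 RELATED WORK

The only earlier proof of the theorem that we know of is that of Wu et al. (2021). It starts from the volume formula for hyperspherical sectors (Li, 2011). Its central step, their Proposition 2, is the existence of a sector meeting two conditions at once: the rest of the ball has noise mass exactly $g(x)$, and the sector's share of the ball's mass is at most its share of the volume. A reflection argument shows that the resulting classifier can be attacked, and the sector's angle is converted into the length of the attack. Their data-dependent bound needs a second construction, their Proposition 5. Both existence proofs are deferred to their appendix, and our comparison refers to their main text.

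Our proof shares their use of symmetry at a hyperplane and, like theirs, compares the noise with the uniform measure on directions. It dispenses with both existence statements. The ball of radius $R$ appears only in an estimate and plays no part in the classifier. We can therefore choose a direction first and a threshold afterwards, with no second condition to preserve.

Neither of our ingredients is new. Cohen et al. (2019) use half-spaces to show that the Gaussian certificate is tight. Kumar et al. (2020) use the half-space normal to $(1,\dots,1)$ to bound the radius for i.i.d. noise, and our Proposition 1 is their argument for a general direction. Averaging one-dimensional marginals over the sphere is standard in the study of typical projections (Sudakov, 1978; Diaconis and Freedman, 1984; Sodin, 2005). What we add is that these two steps already give the exact bound of Wu et al.

Blum et al. (2020) bound the second moment of arbitrary noise from below, using total variation and orthogonal sign vectors. Our use of sign vectors in Sec. 6 follows theirs. Yang et al. (2020) obtain general impossibility results from Banach space cotype. These two works establish rates in $d$, rather than the explicit inequality proved here.

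## 3 PRELIMINARIES

Let $d\ge 2$, and let $\mathcal Q_{\rm cs}$ be the set of distributions on $\mathbb R^d$ with a density satisfying $q(z)=q(-z)$. Throughout, $z\sim q\in\mathcal Q_{\rm cs}$. For a base classifier $f$ and an input $x$, let $c_x$ be the most likely value of $f(x+z)$, and put $g(x)=\mathbb P(f(x+z)=c_x)$.

A certificate that knows only $g(x)$ must hold for every classifier with that score. With $\mathcal F$ the set of measurable functions $h:\mathbb R^d\to[0,1]$, the worst score after a perturbation $\delta$ is

$$\underline g(x+\delta)=\inf\{\mathbb E\,h(x+\delta+z):\ h\in\mathcal F,\ \mathbb E\,h(x+z)=g(x)\}.$$

As in Wu et al. (2021), the $l_p$ certified radius is

$$r_{g,p}(x)=\sup\{r\ge0:\ \underline g(x+\delta)>\tfrac12\ \text{ whenever }\|\delta\|_p\le r\}. \tag{1}$$

We write $r_g=r_{g,2}$. We assume $g(x)>\frac12$, since otherwise no radius is certified.

## 4 BOUNDING THE $l_2$ RADIUS

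**Definition 1.** *Let $\Psi(r)=\mathbb P(\|z\|_2<r)$ and $\Psi^{-1}(a)=\inf\{r\geq 0:\Psi(r)\ge a\}$.*

The function $\Psi$ is continuous, so $\Psi(\Psi^{-1}(a))=a$ whenever $a>0$ and $\Psi^{-1}(a)$ is finite.

**Definition 2.** *Let $U$ be uniform on the unit sphere of $\mathbb R^d$ and independent of $z$. Put $\Phi_d(s)=\mathbb P(U_1\le s)$.*

Writing $U$ as a normalized standard Gaussian vector shows that $1-U_1^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ distribution. Thus $\Phi_d$ is continuous and strictly increasing on $[-1,1]$. For $s\in[0,1]$ it equals $1-\frac12I_{1-s^2}(\frac{d-1}2,\frac12)$, where $I$ is the regularized incomplete beta function. Equivalently,

$$\Phi_d^{-1}(a)=\sqrt{1-I^{-1}_{2(1-a)}\big(\tfrac{d-1}2,\tfrac12\big)},\qquad \tfrac12\le a\le1. \tag{2}$$

Eq. 2 serves only to put the theorem in its original notation.

**Proposition 1.** *If $\|u\|_2=1$, $\rho>0$ and $\mathbb P(u^\top z\le\rho)\ge g(x)$, then $r_{g,p}(x)\le\rho\|u\|_p$. If the inequality for the probability is strict, so is the conclusion.*

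*Proof.* The function $t\mapsto\mathbb P(u^\top z\le t)$ is continuous because $z$ has a density, and it equals $\frac12$ at $0$ by symmetry. So it equals $g(x)$ at some $t\in(0,\rho]$, with $t<\rho$ in the strict case. The classifier $h(y)=\mathbf 1[u^\top(y-x)\le t]$ satisfies

$$\mathbb E\,h(x+z)=g(x),\qquad \mathbb E\,h(x+tu+z)=\mathbb P(u^\top z\le0)=\tfrac12 .$$

By Eq. 1, $r_{g,p}(x)\le t\|u\|_p$. □

**Theorem 1** (Wu et al., 2021, Theorem 1)**.** *For every $q\in\mathcal Q_{\rm cs}$ and every $R>\Psi^{-1}(g(x))$,*

$$r_g(x)<R\,\Phi_d^{-1}\!\Big(\frac{g(x)}{\Psi(R)}\Big)=R\sqrt{1-I^{-1}_{2\left(1-\frac{g(x)}{\Psi(R)}\right)}\big(\tfrac{d-1}2,\tfrac12\big)}. \tag{3}$$

*Proof.* Suppose $\Psi(R)>g(x)$, so that $s=\Phi_d^{-1}(g(x)/\Psi(R))$ lies in $(0,1)$. For fixed $z$, rotation invariance gives $U^\top z$ the law of $\|z\|_2U_1$. By Fubini's theorem,

$$\mathbb E_U\,\mathbb P_z(U^\top z\le Rs)=\mathbb E_z\,\Phi_d\!\Big(\frac{Rs}{\|z\|_2}\Big)>\Psi(R)\,\Phi_d(s)=g(x), \tag{4}$$

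because the integrand is nonnegative and exceeds $\Phi_d(s)$ when $0<\|z\|_2<R$. Hence some unit vector $u$ has $\mathbb P(u^\top z\le Rs)>g(x)$, and Proposition 1 gives $r_g(x)<Rs$.

In the remaining case $\Psi(R)=g(x)$, the claim reads $r_g(x)<R$. Since $u^\top z\le\|z\|_2$, Proposition 1 applies to any unit vector $u$ with $\rho=\Psi^{-1}(g(x))<R$. □

This completes the proof of the main theorem. The original statement also displays the length of a perturbation between the two sides of Eq. 3. Here one can take $\delta=Rs\,u$ (with $s=1$ in the second case), where the half-space has score at most $\frac12$.

The rest of the paper concerns corollaries. Wu et al. state the following numerical estimate for $10^3\le d\le10^7$. It holds without that restriction.

**Proposition 2.** *For every $d\ge2$, $\ \Phi_d^{-1}(1-5\cdot10^{-7})<5/\sqrt d$.*

*Proof.* We show that $\mathbb P(\sqrt d\,U_1>5)<5\cdot10^{-7}$. For $d\le25$ this probability is zero, so let $d>25$. On $|t|<\sqrt d$ the density of $\sqrt d\,U_1$ is

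$$c_d\Big(1-\frac{t^2}d\Big)^{(d-3)/2},\qquad c_d=\frac{\Gamma(\frac d2)}{\sqrt{\pi d}\;\Gamma(\frac{d-1}2)}.$$

Log-convexity of $\Gamma$ gives $\Gamma(\frac d2)^2\le\Gamma(\frac{d-1}2)\Gamma(\frac{d+1}2)=\frac{d-1}2\Gamma(\frac{d-1}2)^2$, so $c_d<1/\sqrt{2\pi}$. For $5\le t<\sqrt d$, the inequality $-\log(1-y)\ge y+y^2/2$ gives

$$-(d-3)\log\Big(1-\frac{t^2}d\Big)\ge t^2\Big(1-\frac3d\Big)\Big(1+\frac{12}d\Big)\ge t^2 .$$

Beyond $5$ the density is therefore at most the standard normal density, and

$$\mathbb P(\sqrt d\,U_1>5)\le\int_5^\infty\frac t5\cdot\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt=\frac{e^{-25/2}}{5\sqrt{2\pi}}<3\cdot10^{-7}.\qquad\square$$

**Corollary 1.** *Whenever the right side is finite,*

$$r_g(x)<\frac5{\sqrt d}\,\Psi^{-1}\!\Big(\frac{g(x)}{1-5\cdot10^{-7}}\Big). \tag{5}$$

*Proof.* Take $R=\Psi^{-1}(g(x)/(1-5\cdot10^{-7}))$ in Theorem 1 and apply Proposition 2. □

**Tightness Discussion.** For $q=\mathcal N(0,\sigma^2I_d)$, the variable $U^\top z$ is $\mathcal N(0,\sigma^2)$. With $\Phi$ the standard normal distribution function, $\mathbb P(U^\top z\le\rho)>g(x)$ then holds exactly when $\rho>\sigma\Phi^{-1}(g(x))$. This threshold is the certified radius itself (Cohen et al., 2019). For Gaussian noise, therefore, neither the half-space nor the averaging loses anything. All the slack in Theorem 1 comes from the single inequality in Eq. 4.

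## 5 DATA-DEPENDENT BOUND FOR $l_2$

In Eq. 4 we bounded the integrand by $0$ outside the ball, although it is at least $\frac12$ there. Keeping this term gives the second bound of Wu et al. (their Corollary 2 and Eq. 15).

**Definition 3** (Wu et al., 2021)**.** *Let $g_{>r}(x)=\mathbb P(f(x+z)=c_x,\ \|z\|_2>r)$ and $g_{\le r}(x)=g(x)-g_{>r}(x)$. The dominating radius is*

$$R_x=\inf\{r>0:\ g_{>r}(x)<\tfrac12(1-\Psi(r))\}.$$

Suppose $R_x$ is finite. Continuity in $r$ gives $g_{>R_x}(x)\le\frac12(1-\Psi(R_x))$. Since $g(x)>\frac12$, it follows that $\frac12\Psi(R_x)<g_{\le R_x}(x)\le\Psi(R_x)$. So $a=g_{\le R_x}(x)/\Psi(R_x)$ is well defined and lies in $(\frac12,1]$.

**Corollary 2.** *If $a<1$, then $r_g(x)<R_x\Phi_d^{-1}(a)$. In particular, if $a<1-5\cdot10^{-7}$, then $r_g(x)<5R_x/\sqrt d$.*

*Proof.* Put $\rho=R_x\Phi_d^{-1}(a)$. As in Eq. 4,

$$\mathbb E_U\,\mathbb P_z(U^\top z\le\rho)>a\,\Psi(R_x)+\tfrac12(1-\Psi(R_x))\ge g_{\le R_x}(x)+g_{>R_x}(x)=g(x).$$

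Proposition 1 gives the first claim, and Proposition 2 then gives the second. □

## 6 EXTENSION TO $l_p$ $(p>2)$

Proposition 1 gains a factor $\|u\|_p=d^{1/p-1/2}$ when every coordinate of $u$ is $\pm1/\sqrt d$. This gives Corollary 3 of Wu et al. at once.

**Corollary 3.** *If $q$ is spherically symmetric, the bounds of Theorem 1 and Corollaries 1 and 2 hold for $r_{g,p}(x)$ after multiplication by $d^{1/p-1/2}$.*

*Proof.* The law of $u^\top z$ is the same for every unit vector $u$. Each of those proofs may therefore use $u=(1,\dots,1)/\sqrt d$. □

Wu et al. list the case of general $q\in\mathcal Q_{\rm cs}$ as future work. To cover it we change the set of directions over which we average.

**Corollary 4.** *For every $q\in\mathcal Q_{\rm cs}$, $2<p\le\infty$ and $R$ with $\Psi(R)>g(x)$,*

$$r_{g,p}(x)<\frac{R\sqrt{2L}}{d^{1-1/p}},\qquad L=\log\frac{\Psi(R)}{\Psi(R)-g(x)} .$$

*In particular, whenever the right side is finite,*

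$$r_{g,p}(x)<\frac{5.4}{d^{1-1/p}}\,\Psi^{-1}\!\Big(\frac{g(x)}{1-5\cdot10^{-7}}\Big).$$

*Proof.* Let $V$ be uniform on $\{\pm1/\sqrt d\}^d$ and independent of $z$, and put $\rho=R\sqrt{2L/d}$. Hoeffding's inequality (Hoeffding, 1963) states that $\mathbb P(\sum_ib_i\varepsilon_i\ge t)\le\exp(-t^2/(2\|b\|_2^2))$ for independent uniform signs $\varepsilon_i$, $b\neq0$ and $t>0$. So for fixed $z$ with $0<\|z\|_2<R$,

$$\mathbb P_V(V^\top z\le\rho)\ge1-e^{-LR^2/\|z\|_2^2}>1-e^{-L}=\frac{g(x)}{\Psi(R)}.$$

Integrating over $z$ gives $\mathbb P(V^\top z\le\rho)>g(x)$. Proposition 1 then applies to some value of $V$ and yields $r_{g,p}(x)<\rho\,d^{1/p-1/2}$. For the last claim, choose $R$ as in Corollary 1 and use $\sqrt{2\log(2\cdot10^6)}<5.4$. □

## 7 LIMITATIONS

Like the original theorem, these bounds concern the radius in Eq. 1, which depends on the base classifier only through $g(x)$. A particular smoothed classifier may be robust on a much larger ball. Certificates that query it under additional noise distributions can exploit this (Ettedgui et al., 2022; Li et al., 2022). Also, the rate in Corollary 4 already appears, in terms of second moments, in Blum et al. (2020). The corollary supplies an explicit quantile form that requires no moments.

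## 8 CONCLUSION

The main theorem of Wu et al. (2021) follows from averaging the mass of a half-space over directions. The incomplete beta function in its statement is the distribution function of one coordinate of a random unit vector, in different notation. Keeping one more term of the average gives the data-dependent bound, and averaging over sign vectors gives an $l_p$ bound.

**Future work.** We have not determined whether the constant $5.4$ in Corollary 4 can be lowered to the value $5$ available for spherically symmetric noise.
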